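\documentclass[12pt,a4paper,fleqn]{article}
\usepackage{a4wide,amsfonts,amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\wn}[1]{[\![#1]\!]}
\newcommand{\qed}{\nopagebreak\hspace*{\fill}{\vrule width6pt height6pt depth0pt}\par}

\begin{document}

\begin{center}
{\Large\bf From convergence in law to convergence in total variation for eigenfunctions of Langevin diffusions with Lipschitz drift and a spectral gap}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

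{\small\noindent{\bf Abstract}:
Consider Langevin diffusions in arbitrary dimensions, with a uniform spectral gap and with drifts that are uniformly Lipschitz up to a dissipative linear term. For each of them, evaluate at equilibrium a linear combination of eigenfunctions, the eigenvalues and the $L^2$ norm being uniformly bounded. We prove that, whenever these random variables have a nonconstant limit in law, the limit has a density and the convergence holds in total variation. The eigenfunctions need not be polynomial or analytic, and the equilibrium measures need not be products or log-concave. The main step is a dimension-free quantitative unique continuation theorem for such diffusions, which plays the role of the Carbery-Wright inequality. It comes from an almost monotone frequency function on the Wiener space, and it extends to a class of stochastic heat equations with Lipschitz nonlinearity.

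\medskip
\noindent{\bf 2020 Mathematics Subject Classification:} 60F05, 60H07, 60J60, 35B60, 60H15.}

\section{Introduction and main results}

We compare the laws of two real random variables $F$ and $G$ by means of the Fortet-Mourier distance and of the total variation distance,
\[
d_{FM}(F,G)=\sup_{\|\psi\|_\infty,\,\|\psi'\|_\infty\leq 1}\big|E[\psi(F)]-E[\psi(G)]\big|,
\]
\[
d_{TV}(F,G)=\frac12\sup_{\|\psi\|_\infty\leq 1}\big|E[\psi(F)]-E[\psi(G)]\big|.
\]
Convergence for the first one is convergence in law. Convergence for the second one is much more demanding: the densities $1+\sin(2\pi nx)$ on $[0,1]$ converge weakly to the uniform density, yet they stay at total variation distance $1/\pi$ from it.

For polynomials of bounded degree the two notions often agree, however large the number of variables. Nourdin and Poly proved that convergence in law to a nonconstant limit implies convergence in total variation for Gaussian polynomials \cite{NP1}, and then for multilinear polynomials in independent log-concave Gamma or Beta variables \cite{NP2}. Kosov \cite{Kosov} extended this to polynomials under any log-concave measure, and Kosov and Zhukova \cite{KZ2} recently treated polynomial vectors. Bally and Caramellino \cite{BC} obtained total variation estimates for polynomials in independent variables satisfying a Doeblin condition. There are also estimates for general Sobolev functionals, see for instance \cite{KZ1}, but there one has to {\it assume} that the gradient is seldom small. For polynomials, this non-degeneracy is provided by the Carbery-Wright inequality \cite{CW}.

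The argument of \cite{NP2} is written in terms of a diffusion operator and its eigenfunctions, and most of it makes sense for a general operator. As its authors explain, it is confined to three examples because the eigenfunctions have to be polynomials and the measure has to be log-concave. On the line, the first requirement leaves only the Hermite, Laguerre and Jacobi operators \cite{Mazet}. This raises the question of whether the phenomenon belongs to polynomials or to eigenfunctions. The purpose of this paper is to establish it for a large class of diffusions that meet neither requirement.

\medskip

For $K\geq0$ and $\rho>0$, let $\cC(K,\rho)$ be the class of probability measures $\mu(dx)=e^{-V(x)}dx$ on $\R^m$, with $m$ arbitrary, having the following two properties.
\begin{enumerate}
\item[(H1)] $V(x)=\frac12\langle Ax,x\rangle+U(x)$, where the matrix $A$ is symmetric and positive semidefinite, $U$ is $C^1$, and $\nabla U$ is $K$-Lipschitz.
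\item[(H2)] The Poincar\'e inequality $\rho\,{\rm Var}_\mu(f)\leq\int|\nabla f|^2d\mu$ holds.
\end{enumerate}
No bound is imposed on $A$, and $V$ need not be convex. The class is stable under products, and it contains every $\mu$ such that $\rho\,{\rm Id}\leq\nabla^2V\leq K\,{\rm Id}$. To $\mu$ we attach the Langevin diffusion
\begin{equation}\label{sde}
dY_s=-\nabla V(Y_s)\,ds+\sqrt2\,dW_s,
\end{equation}
its generator $\cL=\Delta-\nabla V\cdot\nabla$, and its semigroup $P_t=e^{t\cL}$, which is selfadjoint on $L^2(\mu)$. We say that $f\in L^2(\mu)$ has {\it spectral degree at most $d$} if it lies in the spectral subspace of $-\cL$ associated with $[0,d]$. Linear combinations of eigenfunctions with eigenvalues at most $d$ are of this kind. For the standard Gaussian measure, one obtains exactly the polynomials of degree at most $d$.

\begin{theorem}\label{Main}
Fix $K,d\geq0$ and $\rho,T>0$. For each $n$, let $\mu_n\in\cC(K,\rho)$ be a measure on $\R^{m_n}$ with semigroup $P^{(n)}_t$, let $X_n\sim\mu_n$, and set $F_n=f_n(X_n)$. Suppose that we are in one of the following situations:
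\begin{enumerate}
\item[(1)] $f_n=P^{(n)}_Tg_n$, with $\sup_n\|g_n\|_{L^2(\mu_n)}<\infty$;
\item[(2)] each $f_n$ has spectral degree at most $d$, and $\sup_nE[F_n^2]<\infty$;
\item[(3)] each $f_n$ has spectral degree at most $d$, and each $\mu=\mu_n$ satisfies the logarithmic Sobolev inequality
\begin{equation}\label{lsi}
\rho\,{\rm Ent}_\mu(f^2)\leq2\int|\nabla f|^2d\mu.
\end{equation}
\end{enumerate}
If $F_n$ converges in law to a nonconstant $F_\infty$, then $F_\infty$ has a density and $d_{TV}(F_n,F_\infty)\to0$. More precisely, there is $c>0$ such that, for $n$ large enough,
\begin{equation}\label{rate}
d_{TV}(F_n,F_\infty)\leq\exp\big(-c\,|\log d_{FM}(F_n,F_\infty)|^{1/9}\big).
\end{equation}
\end{theorem}

Theorem \ref{Main} rests on the next estimate, which is our substitute for the Carbery-Wright inequality. Its essential feature is that the constant depends neither on $m$ nor on $A$.

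\begin{theorem}\label{UC}
For all $K\geq0$ and $\rho,T>0$ there is $C=C(K,\rho,T)$ with the following property. Let $\mu\in\cC(K,\rho)$, $X\sim\mu$ and $F=P_Tg(X)$. Let $R\geq1$, and assume that
\begin{equation}\label{hyp}
\|g\|_{L^2(\mu)}\leq1\quad\mbox{and}\quad E\big|F-E[F]\big|\geq e^{-R}.
\end{equation}
Then, for every $\varphi\in C^1_b(\R)$,
\begin{equation}\label{master}
\big|E[\varphi'(F)]\big|\leq e^{-R}\,\|\varphi'\|_\infty+e^{CR^9}\,\|\varphi\|_\infty.
\end{equation}
In particular, for every Borel set $B\subset\R$ of Lebesgue measure $|B|$,
\begin{equation}\label{small}
P(F\in B)\leq e^{-R}+e^{CR^9}|B|.
\end{equation}
\end{theorem}

With $B=[-\e,\e]$, this is a quantitative unique continuation theorem: a solution of $\partial_tu=\cL u$ cannot be very small on a set of given measure without being small globally. For sums of eigenfunctions it takes the form of a dimension-free Remez inequality.

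\begin{corollary}\label{remez}
There is $C=C(K,\rho)$ such that, if $\mu\in\cC(K,\rho)$ satisfies (\ref{lsi}), if $f$ has spectral degree at most $d$, and if $\Lambda$ is a Borel set with $\mu(\Lambda)=p>0$, then
\[
\int f^2d\mu\leq\exp\Big(C\big(1+d+\log(1/p)\big)^9\Big)\int_\Lambda f^2d\mu.
\]
\end{corollary}

We can also let the dimension be infinite. Let $H$ be a separable Hilbert space, and let $A$ be a selfadjoint operator on $H$ having an orthonormal basis of eigenvectors, with eigenvalues $a_i>0$ such that $\sum_i1/a_i<\infty$. Let $U:H\to\R$ be a $C^1$ function with Lipschitz gradient, which is the sum of a convex function and a bounded function. Let $P_t$ be the semigroup of the mild solution of
\begin{equation}\label{spde}
dY_s=-\big(AY_s+\nabla U(Y_s)\big)ds+\sqrt2\,dW_s,
\end{equation}
where $W$ is a cylindrical Wiener process. It is selfadjoint on $L^2(\mu)$, where $\mu$ is the probability measure proportional to $e^{-U}N(0,A^{-1})$; see \cite{DZ} for background. An example is the sine-Gordon equation $\partial_sY=\partial_x^2Y+\sin Y+\sqrt2\,\xi$ on $[0,1]$, with Dirichlet boundary conditions and space-time white noise $\xi$.

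\begin{theorem}\label{infinite}
Under these assumptions, Theorem \ref{UC} holds for (\ref{spde}), with $C$ depending on $A$, $U$ and $T$. Consequently, for every $T>0$ and every nonconstant $g\in L^2(\mu)$, the law of $P_Tg$ under $\mu$ has a density. In particular, every nonconstant eigenfunction has a density, and if $g\in L^2(\mu)$ is such that $P_Tg$ vanishes on a set of positive $\mu$-measure, then $g=0$.
\end{theorem}

In a fixed dimension, unique continuation is a classical subject. Almgren's frequency function was developed by Garofalo and Lin \cite{GL} for elliptic equations and by Poon \cite{Poon} for parabolic ones; see also \cite{EFV}, and \cite{SW} for Gaussian spaces. Sharp propagation of smallness from measurable sets is due, in the elliptic case, to Logunov and Malinnikova \cite{LM}; their constants depend on the dimension. Bourguin and Schwarz \cite{BS} recently used finite-dimensional unique continuation to show that solutions of backward stochastic differential equations have densities. Dimension-free estimates of sublevel sets are known for polynomials \cite{CW} and for analytic functions \cite{NSV}, whereas under (H1) an eigenfunction need not even be $C^3$. We are not aware of an earlier dimension-free estimate of this kind for diffusions with non-analytic drift.

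The proof has two main ingredients.
\begin{enumerate}
\item[(a)] We measure the frequency of a solution on the Wiener space. Along the diffusion the solution becomes a martingale, and (when $A=0$) its frequency is the mean order of the chaos expansion of this martingale. For Brownian motion this is Poon's frequency. We show that it is almost monotone, with an error that is quadratic in $K$ and does not involve the dimension.
\item[(b)] Once the frequency is bounded, the martingale is close, at small times, to a finite sum of Wiener chaoses. To the latter we apply the {\it Gaussian} Carbery-Wright inequality. This is the counterpart of the local approximation by harmonic polynomials used in elliptic theory, see for instance \cite{NV}.
\end{enumerate}
The passage from non-degeneracy of the gradient to total variation then follows \cite{NP1,NP2}.

Let us indicate the limits of these results. The Laguerre and Jacobi operators are not of the form (H1), so Theorem \ref{Main} generalizes the Gaussian case of \cite{NP2} and not the other two. We do not know whether (H1) can be replaced by the convexity of $V$. The exponent $9$ is not claimed to be optimal, but it cannot be replaced by any number smaller than $2$.

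Section 2 contains the tools, including (a) and (b). Theorem \ref{UC} is proved in Section 3, and the other results are deduced from it in Section 4. Section 5 gives examples concerning the assumptions and the exponent.

\section{Preliminaries}

In proving Theorem \ref{UC} we may increase $K$. We may also decrease $T$, since $P_Tg=P_{T'}(P_{T-T'}g)$ and $P_{T-T'}$ is a contraction. We therefore assume that
\begin{equation}\label{KT}
K\geq1,\qquad T\leq\frac1{8K}.
\end{equation}
Until the last step of Section 3, we also assume that $U$ is $C^\infty$ with bounded derivatives of all orders $\geq2$, and that $g\in C_b^\infty(\R^m)$. Then all space derivatives of $P_tg$ are jointly continuous, and bounded on bounded time intervals. This justifies the computations below. Among the bounds on the derivatives of $U$, only $\|\nabla^2U\|_{op}\leq K$ enters the estimates.

\subsection{Markov semigroup}

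Let $\mu\in\cC(K,\rho)$. Since $\nabla^2V\geq-K\,{\rm Id}$, the gradient bound, the reverse Poincar\'e inequality and Wang's Harnack inequality are available, see \cite[Sections 3.2, 4.7 and 5.6]{BGL}. For $0<s\leq T$ we have $(1-e^{-2Ks})/K\geq s$, and these three results give
\begin{align}
&|\nabla P_s\psi|\leq e^{Ks}P_s|\nabla\psi|\leq\sqrt2\,P_s|\nabla\psi|,\label{grad}\\
&|\nabla P_s\psi|^2\leq s^{-1}P_s(\psi^2),\label{reverse}\\
&(P_s\psi(x))^2\leq P_s(\psi^2)(y)\,e^{|x-y|^2/s}.\label{harnack}
\end{align}
Here $\psi\in C_b^1$ in (\ref{grad}), and $\psi$ is bounded and measurable in (\ref{reverse}) and (\ref{harnack}). The integrated Bochner formula yields, for $f\in C_b^\infty$,
\begin{equation}\label{bochner}
\int\|\nabla^2f\|_{HS}^2\,d\mu\leq\int(\cL f)^2d\mu+K\int|\nabla f|^2d\mu.
\end{equation}
Finally, (H2) implies exponential concentration \cite[Section 4.4]{BGL}: there is $C=C(\rho)$ such that, for all Borel sets $S,S'$ of positive measure,
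\begin{equation}\label{conc}
{\rm dist}(S,S')\leq C\log\frac{2}{\mu(S)\mu(S')}.
\end{equation}

\subsection{Wiener space and Carbery-Wright inequality}

We recall some facts from \cite[Chapter 1]{Nualart}. Let $W$ be an $m$-dimensional Brownian motion on $[0,T]$. We write $\|\cdot\|$ for the norm of $L^2([0,T];\R^m)$, $D=(D^i_r)$ for the Malliavin derivative, and $\delta$ for its adjoint. For a process $\zeta$ in $\mathbb{D}^{1,2}(L^2([0,T];\R^m))$, adapted or not,
\begin{equation}\label{skorohod}
E[\delta(\zeta)^2]=E\|\zeta\|^2+\sum_{i,j}E\iint D^i_r\zeta^j_v\;D^j_v\zeta^i_r\,dr\,dv.
\end{equation}
If $G$ is an adapted process in the same space and $M_s=\int_0^sG_v\cdot dW_v$, then $D_rM_s=0$ for $r>s$, and
\begin{equation}\label{DIto}
D^i_rM_s=G^i_r+\int_r^sD^i_rG_v\cdot dW_v,\qquad r\leq s.
\end{equation}
Let $\Pi_k$ be the orthogonal projection onto the sum of the Wiener chaoses of order {\it at least} $k$. Then $\Pi_{k+1}M_s=\int_0^s\Pi_kG_v\cdot dW_v$ and, for $Z\in\mathbb{D}^{1,2}$,
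\begin{equation}\label{proj}
D\Pi_{k+1}Z=\Pi_kDZ,\qquad E\|D\Pi_kZ\|^2\geq k\,E[(\Pi_kZ)^2].
\end{equation}

The following form of \cite[Theorem 8]{CW} is obtained by approximating $Z$ in $L^2$ by polynomials in finitely many Gaussian variables.

\begin{theorem}[Carbery-Wright]\label{cw}
There is an absolute constant $c_0\geq1$ such that, if $Z\geq0$ is a nonzero element of the sum of the Wiener chaoses of order at most $k$, then $P(Z\leq\alpha E[Z])\leq c_0\,k\,\alpha^{1/k}$ for every $\alpha>0$.
\end{theorem}

\subsection{Frequency}

Fix $y\in\R^m$ and $\tau\geq T$, and let $Y$ solve (\ref{sde}) with $Y_0=y$. For $s\in[0,T]$, set
\[
u_s=P_{\tau-s}g,\qquad M_s=u_s(Y_s)-u_0(y),\qquad G_s=\sqrt2\,\nabla u_s(Y_s),\qquad I(s)=E[M_s^2].
\]
By It\^o's formula, $M_s=\int_0^sG_v\cdot dW_v$. Hence $I$ is $C^1$ and
\begin{equation}\label{Iprime}
I'(s)=E|G_s|^2=2P_s(|\nabla u_s|^2)(y).
\end{equation}
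The next proposition says that a bound on the growth of $I$ at one scale propagates to all smaller scales.

\begin{proposition}\label{doubling}
Let $\ell\geq1$ be an integer and let $0<s_0\leq T/3$. Assume that
\begin{equation}\label{start}
(36Ks_0)^2\,\ell\leq1\quad\mbox{and}\quad0<I(3s_0)\leq e^\ell I(s_0).
\end{equation}
Then $I(s)>0$ and $sI'(s)\leq18\,\ell\,I(s)$ for all $s\in(0,s_0]$.
\end{proposition}

It matters that $\ell$ may be as large as a multiple of $s_0^{-2}$. Indeed, the Harnack inequality will only provide (\ref{start}) with $\ell$ equal to a large multiple of $s_0^{-1}$.

\medskip
\noindent{\it Proof}. After a rotation, we may assume that $A={\rm diag}(a_1,\ldots,a_m)$. For $s>0$, define the matrix
\begin{equation}\label{Omega}
\Omega_s=\Big(\frac1s\int_0^se^{-2rA}dr\Big)^{-1}={\rm diag}\big(\omega_i(s)\big),\qquad\omega_i(s)=\frac{2sa_i}{1-e^{-2sa_i}},
\end{equation}
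with $\omega_i=1$ if $a_i=0$. Each $\omega_i$ is nondecreasing, and $1\leq\omega_i(s)\leq1+2sa_i$. For processes $\zeta,\zeta'$, put
\[
(\zeta,\zeta')_s=E\int_0^T\langle\Omega_s\zeta_r,\zeta'_r\rangle\,dr,\qquad\wn{\zeta}_s^2=(\zeta,\zeta)_s\geq E\|\zeta\|^2.
\]
We decompose the Malliavin derivative of $M_s$ as
\[
DM_s=h^s+\eta^s,\qquad\mbox{where }h^s_r=e^{-(s-r)A}G_s\,{\bf1}_{\{r\leq s\}}.
\]

{\bf Step 1}. We show that, for $0<s\leq T$,
\begin{equation}\label{error}
\wn{h^s}_s^2=sI'(s)\quad\mbox{and}\quad\wn{\eta^s}_s\leq4Ks\,\wn{h^s}_s.
\end{equation}
The equality follows from (\ref{Iprime}) and (\ref{Omega}). For the inequality, let $J_{r,s}$ be the Jacobian of the flow, defined by $\partial_sJ_{r,s}=-\nabla^2V(Y_s)J_{r,s}$ and $J_{r,r}={\rm Id}$. We have $\|J_{r,s}\|_{op}\leq e^{K(s-r)}\leq\sqrt2$ and $D_rY_s=\sqrt2J_{r,s}$ for $r\leq s$. By the chain rule,
\begin{equation}\label{chain}
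D_rM_s=J_{r,s}^*G_s,\qquad\mbox{so that}\quad|D_rM_s|\leq\sqrt2\,|G_s|.
\end{equation}
As a function of $r$, the vector $z_r=J_{r,s}^*G_s$ solves $z'_r=(A+\nabla^2U(Y_r))z_r$, with $z_s=G_s$. Duhamel's formula gives
\[
\eta^s_r=-\int_r^se^{-(v-r)A}\,\nabla^2U(Y_v)\,z_v\,dv,\qquad r\leq s.
\]
For $0<v\leq s$ and $a\geq0$, we have $1+2sa\leq\frac sv(1+2va)\leq\frac sve^{2va}$. Thus $\|\Omega_s^{1/2}e^{-vA}\|_{op}\leq\sqrt{s/v}$, and
\[
|\Omega_s^{1/2}\eta_r^s|\leq\sqrt2\,K|G_s|\int_0^s\sqrt{s/v}\,dv\leq4Ks\,|G_s|.
\]
Squaring and integrating proves (\ref{error}).

\medskip

{\bf Step 2}. Where $I(s)>0$, we define the {\it frequency} by
\[
N(s)=\frac{\cD(s)}{I(s)},\qquad\cD(s)=\wn{DM_s}_s^2.
\]
By (\ref{proj}) with $k=1$, we have $N\geq1$. Since $4Ks\leq\frac12$, Step 1 shows that $\frac12\wn{h^s}_s\leq\wn{DM_s}_s\leq\frac32\wn{h^s}_s$. Consequently,
\begin{equation}\label{compare}
\frac49\,N(s)\leq\frac{sI'(s)}{I(s)}\leq4N(s)\quad\mbox{and}\quad\wn{\eta^s}_s^2\leq64K^2s^2\,\cD(s).
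\end{equation}
We now prove the almost monotonicity formula
\begin{equation}\label{mono}
N'(s)\geq-64\,K^2s\,N(s)^2.
\end{equation}
Write $\cD=\sum_i\omega_ib_i$, where $b_i(s)=E\int_0^s(D_r^iM_s)^2dr$. By (\ref{DIto}) and the It\^o isometry, $b_i$ is $C^1$ and
\[
b_i'(s)=E[(G_s^i)^2]+\sum_jE\int_0^s(D_r^iG_s^j)^2dr.
\]
Fix $s$, and drop it from the notation $h^s$, $\omega_i(s)$ and $N(s)$. Apply (\ref{skorohod}) to the anticipating process $\zeta=\Omega_sh$. Using the Cauchy-Schwarz inequality, and then the identity $\omega_j\int_0^se^{-2(s-v)a_j}dv=s$, we get
\begin{align*}
E[\delta(\zeta)^2]&=\sum_i\omega_i^2\,E\int(h_r^i)^2dr+\sum_{i,j}\omega_i\omega_j\,E\iint D_r^ih_v^j\;D_v^jh_r^i\,dr\,dv\\
&\leq\sum_i\omega_i^2\,E\int(h_r^i)^2dr+\sum_{i,j}\omega_i\omega_j\,E\iint(D_r^ih_v^j)^2dr\,dv\\
&=s\sum_i\omega_i\,b_i'(s)\;\leq\;s\,\cD'(s).
\end{align*}
The last inequality holds because the $\omega_i$ are nondecreasing. On the other hand, $E[M_s\delta(\zeta)]=(DM_s,h)_s$ by duality, and $N^2I(s)=N\wn{DM_s}_s^2$. Expanding $E[(\delta(\zeta)-NM_s)^2]\geq0$ therefore gives
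\[
s\,\cD'(s)\geq2N\,(DM_s,h)_s-N\,\wn{DM_s}_s^2.
\]
Since $sI'(s)=\wn{h}_s^2$, it follows that
\[
sI(s)N'(s)=s\,\cD'(s)-N\,\wn{h}_s^2\geq-N\,\wn{DM_s-h}_s^2=-N\,\wn{\eta^s}_s^2.
\]
Together with (\ref{compare}), this is (\ref{mono}).

\medskip

{\bf Step 3}. The function $I$ is continuous and nondecreasing, with $I(0)=0<I(s_0)$. So there is $s_*\in[0,s_0)$ such that $I(s_*)=0$ and $I>0$ on $(s_*,T]$. By (\ref{start}), and since $\log3\geq1$, there is $s_1\in[s_0,3s_0]$ with $s_1I'(s_1)\leq\ell I(s_1)$. Then $N(s_1)\leq9\ell/4$ by (\ref{compare}). Now (\ref{mono}) reads $(1/N)'\leq64K^2s$. Hence, for $s\in(s_*,s_1]$,
\[
\frac1{N(s)}\geq\frac1{N(s_1)}-32K^2s_1^2\geq\frac4{9\ell}-288K^2s_0^2\geq\frac2{9\ell}.
\]
By (\ref{compare}) again, $sI'(s)\leq18\ell I(s)$ on $(s_*,s_1]$. Integrating yields $I(s)\geq(s/s_1)^{18\ell}I(s_1)$ on this interval, which forces $s_*=0$.
\qed

\subsection{Local non-degeneracy}

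Proposition \ref{doubling} only concerns second moments. We now turn it into a lower bound on the gradient that holds with probability close to one.

\begin{proposition}\label{local}
There is an absolute constant $C_0$ with the following property. For every integer $\ell\geq1$ and every $p\in(0,1)$ there is $\gamma\in(0,\frac13]$, depending only on $\ell$ and $p$, such that, under the assumptions of Proposition \ref{doubling} and with $t=\gamma s_0$,
\[
P\Big(|\nabla u_t(Y_t)|^2\geq e^{-C_0\ell^2\log(2\ell/p)}\,I(s_0)\Big)\geq1-p.
\]
\end{proposition}

\noindent{\it Proof}. Set $q=18\ell$ and $k=2q+5$. By Proposition \ref{doubling}, we have $sI'(s)\leq qI(s)$ on $(0,s_0]$. Let
\[
\Theta(s)=E[(\Pi_{k+1}M_s)^2],\qquad\Xi(s)=E\|D\Pi_{k+1}M_s\|^2.
\]

{\bf Step 1}. We show that
\begin{equation}\label{tail}
\Theta(s)\leq2\,(s/s_0)^2I(s),\qquad0<s\leq s_0.
\end{equation}
We have $s\Theta'(s)=sE|\Pi_kG_s|^2=\wn{\Pi_kh^s}_s^2$ and $D\Pi_{k+1}M_s=\Pi_kh^s+\Pi_k\eta^s$. Moreover, by (\ref{error}) and (\ref{start}),
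\[
2\wn{\Pi_k\eta^s}_s^2\leq2\wn{\eta^s}_s^2\leq32K^2s^2qI(s)\leq(s/s_0)^2I(s).
\]
In view of (\ref{proj}), we deduce that
\begin{equation}\label{ode}
(k+1)\Theta(s)\leq\Xi(s)\leq2s\Theta'(s)+(s/s_0)^2I(s).
\end{equation}
The ratio $\theta=\Theta/I$, which takes values in $[0,1]$, thus satisfies
\[
s\theta'(s)\geq\Big(\frac{k+1}2-q\Big)\theta(s)-\frac{s^2}{2s_0^2}=3\theta(s)-\frac{s^2}{2s_0^2}.
\]
In other words, $(s^{-3}\theta)'\geq-1/(2s^2s_0^2)$. Integrating from $s$ to $s_0$ gives $\theta(s)\leq(s/s_0)^3+\frac12(s/s_0)^2$, and (\ref{tail}) follows.

\medskip

{\bf Step 2}. We show that
\begin{equation}\label{Dtail}
\Xi(t)\leq40\cdot3^q\,(t/s_0)^2I(t),\qquad0<t\leq s_0/3.
\end{equation}
Formula (\ref{DIto}), applied to $\Pi_kG$, shows that $\Xi$ is nondecreasing. Hence, by (\ref{ode}) and (\ref{tail}),
\[
\Xi(t)\leq\int_t^{3t}\Xi(s)\frac{ds}s\leq2\Theta(3t)+4(t/s_0)^2I(3t)\leq40(t/s_0)^2I(3t).
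\]
Since $I(3t)\leq3^qI(t)$, we obtain (\ref{Dtail}).

\medskip

{\bf Step 3}. With $c_0$ as in Theorem \ref{cw}, choose
\[
\alpha=\Big(\frac p{4c_0k}\Big)^{2k},\qquad\gamma=\Big(\frac{\alpha p}{640\cdot3^q}\Big)^{1/2},\qquad t=\gamma s_0.
\]
Then $\Xi(t)\leq\alpha pI(t)/16$, and Markov's inequality gives
\[
P\big(\|D\Pi_{k+1}M_t\|^2\geq\alpha I(t)/8\big)\leq p/2.
\]
Let $Q=M_t-\Pi_{k+1}M_t$. The random variable $\|DQ\|^2$ belongs to the sum of the chaoses of order at most $2k$. Its mean is $E\|DM_t\|^2-\Xi(t)\geq I(t)-\Xi(t)\geq I(t)/2$. By Theorem \ref{cw},
\[
P\big(\|DQ\|^2\leq\alpha I(t)/2\big)\leq2c_0k\,\alpha^{1/(2k)}=p/2.
\]
Outside these two events, the triangle inequality yields $\|DM_t\|^2\geq\alpha I(t)/8$. But $\|DM_t\|^2\leq4t|\nabla u_t(Y_t)|^2$ by (\ref{chain}), and we have $t\leq1$ and $I(t)\geq\gamma^qI(s_0)$. So, with probability at least $1-p$,
\[
|\nabla u_t(Y_t)|^2\geq\frac{\alpha\gamma^q}{32}\,I(s_0).
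\]
Both $\log(1/\alpha)$ and $\log(1/\gamma)$ are bounded by an absolute constant times $\ell\log(2\ell/p)$, and the proposition follows.
\qed

\section{Proof of Theorem \ref{UC}}

Write $f=P_Tg$, and let $\|\cdot\|_p$ be the norm of $L^p(\mu)$. In this section, the letters $c,C,C_1,\ldots$ denote positive constants depending only on $K$, $\rho$ and $T$. The value of $C$ may change from line to line.

\medskip

{\bf Step 1}. We show that
\begin{equation}\label{seed}
\int|\nabla f|\,d\mu\geq e^{-CR}.
\end{equation}
We use Ledoux's argument for Buser's inequality \cite{Ledoux}. If $|\psi|\leq1$, then (\ref{reverse}) and the semigroup property give $|\nabla P_s\psi|\leq\min(s,T)^{-1/2}$ for all $s>0$. Thus, for any $b>0$,
\[
\int\psi\,(f-P_bf)\,d\mu=\int_0^b\!\!\int\nabla P_s\psi\cdot\nabla f\,d\mu\,ds\leq C(1+b)\int|\nabla f|\,d\mu.
\]
Take $b=(R+1)/\rho$. By (H2) we have $\|P_bf-\int fd\mu\|_1\leq e^{-R-1}$, so that $\|f-P_bf\|_1\geq e^{-R}/2$ by (\ref{hyp}). Taking the supremum over $\psi$ proves (\ref{seed}).

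\medskip

{\bf Step 2}. Let $0<s_0\leq T/3$, $0<t\leq s_0/3$ and $\tau=T+t$. We write $I_y$ for the function $I$ of Section 2.3, so as to record the starting point. We show that there is $C_1$, independent of $s_0$ and $t$, such that
\begin{equation}\label{good}
I_y(s_0)\geq e^{-C_1R^2/s_0}\quad\mbox{and}\quad I_y(3s_0)\leq e^R
\end{equation}
for all $y$ outside a set of $\mu$-measure at most $2e^{-R}$.

Since $\mu$ is invariant, $\int I_y(3s_0)\,\mu(dy)\leq\|u_{3s_0}\|_2^2\leq1$. The second inequality in (\ref{good}) thus fails on a set of measure at most $e^{-R}$.

For the first one, set $r=s_0/2$ and $w=|\nabla u_r|$. We have $f=u_t=P_{r-t}u_r$, so (\ref{grad}) and (\ref{seed}) give $\int w\,d\mu\geq e^{-CR}$. Since $\tau-r\in[T/2,T]$, (\ref{reverse}) gives $\int w^2d\mu\leq2/T$. By the Paley-Zygmund inequality, the set $\Lambda=\{w\geq\frac12\int w\,d\mu\}$ satisfies $\mu(\Lambda)\geq e^{-CR}$. The function $P_r{\bf1}_\Lambda$ takes values in $[0,1]$ and has mean $\mu(\Lambda)$. Hence the set
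\[
S=\{P_r{\bf1}_\Lambda\geq\mu(\Lambda)/2\}
\]
has measure at least $\mu(\Lambda)/2$. By (\ref{conc}), there is $C_2$ such that ${\rm dist}(y,S)<C_2R$ for all $y$ outside a set of measure at most $e^{-R}$. For such a point $y$, the Harnack inequality (\ref{harnack}) gives
\[
P_r{\bf1}_\Lambda(y)\geq\tfrac14\mu(\Lambda)^2e^{-C_2^2R^2/r},\qquad\mbox{whence}\quad P_r(w^2)(y)\geq e^{-CR^2/s_0}.
\]
Finally, for $s\in[r,s_0]$ we have $u_r=P_{s-r}u_s$, so that $w^2\leq2P_{s-r}(|\nabla u_s|^2)$ by (\ref{grad}). By (\ref{Iprime}), this implies $I_y'(s)\geq P_r(w^2)(y)$. Therefore $I_y(s_0)\geq\frac{s_0}2e^{-CR^2/s_0}$. As $s_0/2\geq e^{-2/s_0}$, we obtain (\ref{good}).

\medskip

{\bf Step 3}. We prove the non-degeneracy estimate
\begin{equation}\label{nondeg}
\mu\big\{|\nabla f|^2<e^{-C_3R^9}\big\}\leq3e^{-R}.
\end{equation}
Choose, in this order,
\[
s_0=\frac c{R^2},\qquad\ell=\Big\lceil\frac{(C_1+1)R^2}{s_0}\Big\rceil,\qquad p=e^{-R},\qquad t=\gamma s_0,\qquad\tau=T+t.
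\]
Here $\gamma=\gamma(\ell,p)$ is given by Proposition \ref{local}, and $c\leq T/3$ is so small that $(36K)^2(C_1+2)c\leq1$. None of these parameters depends on $y$. Since $\ell\leq(C_1+2)R^2/s_0$, we have $(36Ks_0)^2\ell\leq1$ and $\ell\leq CR^4$.

If $y$ satisfies (\ref{good}), then (\ref{start}) holds. Recall that $u_t=f$. By Proposition \ref{local}, the diffusion started at such a point satisfies, with probability at least $1-e^{-R}$,
\[
|\nabla f(Y_t)|^2\geq\exp\big(-C_0\ell^2\log(2\ell e^R)-\ell\big)\geq e^{-C_3R^9}.
\]
Now draw $y$ according to $\mu$. Then $Y_t\sim\mu$, and (\ref{nondeg}) follows from Step 2.

\medskip

{\bf Step 4}. We prove (\ref{master}) for smooth $U$ and $g$. Let $\Gamma=|\nabla f|^2$ and $\e>0$. An integration by parts gives
\[
\int\varphi'(f)\frac\Gamma{\Gamma+\e}\,d\mu=\int\varphi(f)\left(\frac{2\langle\nabla^2f\,\nabla f,\nabla f\rangle}{(\Gamma+\e)^2}-\frac{\cL f}{\Gamma+\e}\right)d\mu.
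\]
By the spectral theorem, $\|\cL f\|_2\leq1/T$ and $\int\Gamma d\mu\leq1/T$. Thanks to (\ref{bochner}), the right-hand side is therefore at most $C\|\varphi\|_\infty/\e$ in absolute value. With $\e=e^{-R-C_3R^9}$, estimate (\ref{nondeg}) gives
\[
\int\frac\e{\Gamma+\e}\,d\mu\leq3e^{-R}+\e\,e^{C_3R^9}=4e^{-R}.
\]
Altogether, $|E[\varphi'(F)]|\leq4e^{-R}\|\varphi'\|_\infty+e^{CR^9}\|\varphi\|_\infty$. Assumption (\ref{hyp}) remains true when $R$ is increased. Replacing $R$ by $R+2$ yields (\ref{master}).

\medskip

{\bf Step 5: conclusion}. It remains to remove the smoothness assumptions. Replacing $g$ by $g/2$ and $R$ by $R+1$ only affects $C$, so we may suppose that both inequalities in (\ref{hyp}) are strict. They are then preserved by the approximations below, while (\ref{master}) is stable under convergence in law. In particular, by density, it is enough to treat $g\in C_b^\infty$.

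Let $\chi_j$ be a smooth even probability density supported in the ball of radius $1/j$, and let $U_j=U*\chi_j$. The derivatives of $U_j$ of order $\geq2$ are bounded, and
\[
\|\nabla^2U_j\|_{op}\leq K,\qquad|\nabla U_j-\nabla U|\leq K/j,\qquad|U_j-U|\leq K/j^2.
\]
Let $\mu_j$ and $P^j_t$ be the corresponding probability measure and semigroup. Then $d\mu_j/d\mu\to1$ uniformly, so $\mu_j\in\cC(K,\rho/2)$ for large $j$. By Gronwall's lemma, $P_T^jg\to P_Tg$ uniformly. We may thus apply Step 4 to $\mu_j$ and let $j\to\infty$. This proves (\ref{master}) in general.

Finally, let $\psi:\R\to[0,1]$ be continuous with compact support. Taking $\varphi(x)=\int_{-\infty}^x\psi$ in (\ref{master}) gives $E[\psi(F)]\leq e^{-R}+e^{CR^9}\int\psi$. This implies (\ref{small}) for open sets by monotone convergence, and then for Borel sets by outer regularity.
\qed

\section{Proofs of the other results}

\subsection{Proof of Theorem \ref{Main}}

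{\bf Step 1}. We reduce cases (2) and (3) to case (1). If $f$ has spectral degree at most $d$, then for every $t>0$
\begin{equation}\label{invert}
f=P_tg,\qquad\mbox{with }g=e^{-t\cL}f\mbox{ and }\|g\|_2\leq e^{td}\|f\|_2.
\end{equation}
So (2) implies (1). Under (\ref{lsi}), the operator $P_{1/\rho}$ is a contraction from $L^2(\mu)$ to $L^4(\mu)$, by Gross' theorem \cite[Section 5.2]{BGL}. With (\ref{invert}), this gives
\begin{equation}\label{hyper}
\|f\|_4\leq e^{d/\rho}\|f\|_2.
\end{equation}
In case (3), the Paley-Zygmund inequality then yields $P(F_n^2\geq\frac12E[F_n^2])\geq\frac14e^{-4d/\rho}$. Since $(F_n)$ is tight, $E[F_n^2]$ is bounded, and we are in case (2).

\medskip

{\bf Step 2}. Assume (1). Multiplying all the variables by a fixed positive constant leaves $d_{TV}$ unchanged and changes $d_{FM}$ by a bounded factor, so we may suppose that $\|g_n\|_2\leq1$. The sequence $(F_n)$ is then bounded in $L^2$, and therefore
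\[
E\big|F_n-E[F_n]\big|\to E\big|F_\infty-E[F_\infty]\big|>0.
\]
By Theorem \ref{UC}, there are $n_0$ and $R_0$ such that $F_n$ satisfies (\ref{master}) for all $n\geq n_0$ and all $R\geq R_0$. Letting $n\to\infty$, we see that $F_\infty$ satisfies (\ref{master}), and hence (\ref{small}), for all $R\geq R_0$. Taking $|B|=0$ and $R\to\infty$ shows that $F_\infty$ has a density.

\medskip

{\bf Step 3: conclusion}. Let $\psi$ be continuous with $|\psi|\leq1$; such functions suffice to compute $d_{TV}$. For $0<\alpha\leq1$, set
\[
\psi_\alpha(x)=\frac1\alpha\int_0^\alpha\psi(x+v)\,dv,\qquad\varphi(x)=\frac1\alpha\int_0^\alpha\!\!\int_x^{x+v}\psi(z)\,dz\,dv.
\]
Then $|\psi_\alpha|\leq1$, $|\psi_\alpha'|\leq2/\alpha$, $\varphi'=\psi_\alpha-\psi$ and $|\varphi|\leq\alpha$. Write $\Delta_n=d_{FM}(F_n,F_\infty)$. Applying (\ref{master}) to $F_n$ and to $F_\infty$, we obtain
\[
d_{TV}(F_n,F_\infty)\leq\frac{\Delta_n}\alpha+2e^{-R}+\alpha\,e^{CR^9},\qquad n\geq n_0,\ R\geq R_0.
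\]
There is nothing to prove if $\Delta_n=0$. Otherwise, for $n$ large, take $\alpha=\Delta_n^{1/2}$ and $R=(|\log\Delta_n|/(4C))^{1/9}$. The right-hand side is then at most $2e^{-R}+2\Delta_n^{1/4}$, which gives (\ref{rate}).
\qed

\subsection{Proof of Corollary \ref{remez}}

Normalize $f$ by $\|f\|_2=e^{-d}$. By (\ref{invert}), $f=P_1g$ with $\|g\|_2\leq1$. By H\"older's inequality and (\ref{hyper}), $\|f\|_1\geq\|f\|_2^3/\|f\|_4^2\geq e^{-d-2d/\rho}$. Let $C$ be the constant of Theorem \ref{UC} for $T=1$, and set
\[
R=\log(8/p)+d+2d/\rho,\qquad\e=e^{-R-CR^9},\qquad\bar f=\int f\,d\mu.
\]
Note that $\e\leq e^{-R}\leq\frac p8\|f\|_1\leq\frac p8$. If $\|f-\bar f\|_1\geq e^{-R}$, then (\ref{small}) gives $\mu\{|f|\leq\e\}\leq3e^{-R}\leq p/2$. If not, then $|\bar f|\geq\frac78\|f\|_1$, and Markov's inequality gives
\[
\mu\{|f|\leq\e\}\leq\mu\big\{|f-\bar f|\geq\tfrac34\|f\|_1\big\}\leq p/6.
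\]
In both cases $\int_\Lambda f^2d\mu\geq\e^2p/2$. Since $\int f^2d\mu\leq1$, the corollary follows.
\qed

\subsection{Proof of Theorem \ref{infinite}}

Let $K$ be the Lipschitz constant of $\nabla U$, and write $U=U'+U''$ with $U'$ convex and $U''$ bounded. Let $\pi_j$ be the projection onto the span of the first $j$ eigenvectors of $A$. Define $\mu_j$, $Y^j$ and $P_t^j$ by replacing $U$ with $U_j=U\circ\pi_j$. By the Bakry-\'Emery criterion and the bounded perturbation principle \cite[Sections 4.8 and 4.2]{BGL}, the image of $\mu_j$ under $\pi_j$ belongs to $\cC(K,\rho)$, with $\rho=e^{-2\|U''\|_\infty}\inf_ia_i>0$. The process $\pi_jY^j$ is its Langevin diffusion.

The functions $e^{-U_j}$ converge pointwise to $e^{-U}$. By the convexity of $U'$, they are dominated by $Ce^{C|x|}$, which is integrable for $N(0,A^{-1})$. Hence $\mu_j\to\mu$ in total variation. Next, the maps $\nabla U_j=\pi_j\nabla U\circ\pi_j$ are $K$-Lipschitz, are bounded by $|\nabla U(0)|+K|x|$, and converge pointwise to $\nabla U$. If $Y^j$ and $Y$ have the same starting point and the same noise, Gronwall's lemma and dominated convergence give, almost surely,
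\[
|Y_T^j-Y_T|\leq e^{KT}\int_0^T|\nabla U_j(Y_s)-\nabla U(Y_s)|\,ds\to0.
\]
Let $g$ be a $C_b^\infty$ function of finitely many coordinates. Then $P_T^jg\to P_Tg$ pointwise and boundedly. For $j$ large, $P_T^jg$ depends only on the first $j$ coordinates, and Theorem \ref{UC} applies to it. Such functions $g$ are dense in $L^2(\mu)$. We may therefore pass to the limit exactly as in Step 5 of Section 3, and Theorem \ref{UC} holds for (\ref{spde}).

By the spectral theorem, $P_T$ is injective on $L^2(\mu)$. If $g$ is nonconstant, then so is $P_Tg$. After normalization, (\ref{hyp}) thus holds for all large $R$, and (\ref{small}) shows that $P_Tg$ has a density. An eigenfunction $f$ is a multiple of $P_Tf$, so it has a density unless it is constant. Finally, if $P_Tg$ vanishes on a set of positive measure, then its law has an atom. So $g$ is constant, and this constant is zero.
\qed

\section{Three examples}

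{\bf The exponent in Theorem \ref{UC} cannot be smaller than $2$}. Let $\mu=N(0,1)$, $\beta=e^{-2T}/8$ and $f_n(x)=(1-\beta x^2/n)^n$. By Mehler's formula, $f_n=P_Tg_n$, where
\[
g_n(x)=E\big[f_n\big(e^Tx+i\sqrt{e^{2T}-1}\,Z\big)\big],\qquad Z\sim N(0,1).
\]
Since $|f_n(z)|\leq e^{\beta|z|^2}$ for complex $z$, we have $\|g_n\|_2^2\leq2$, and $f_n\to e^{-\beta x^2}$ in $L^2(\mu)$. So $g_n/2$ satisfies (\ref{hyp}) for all large $n$ and $R$. Put $x_n=\sqrt{n/\beta}$. For $n\geq2$, we have $0\leq f_n\leq e^{-n^2/2}$ on the interval $[(1-e^{-n})x_n,x_n]$, whose Gaussian measure is at least $e^{-bn}$ for some $b=b(T)$. If (\ref{small}) held with $R^\kappa$ in place of $R^9$, the choice $R=2bn$ would give
\[
e^{-bn}\leq e^{-2bn}+e^{C(2bn)^\kappa-n^2/2}.
\]
When $\kappa<2$, this is false for large $n$. The same example shows that no bound of the form $P(F\in B)\leq C|B|^c$ holds in the generality of Theorem \ref{UC}.

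\medskip

\noindent{\bf The uniform spectral gap cannot be dropped}. Let $v:\R\to\R$ be even and $C^2$, with bounded second derivative and quadratic growth, and suppose that its minimum is attained exactly at $\pm1$. The probability measures $\mu_n$ proportional to $e^{-n^2v(x/n)}dx$ satisfy (H1) with a fixed $K$. For $g_n(x)=\max(-1,\min(1,x/n))$, we have
\[
\|P_1^{(n)}g_n-g_n\|_2^2\leq\int(g_n')^2d\mu_n\leq n^{-2}.
\]
Hence $P^{(n)}_1g_n(X_n)$ converges in law to a random sign, which has no density.

\medskip

\noindent{\bf A spectral gap is not enough for an abstract diffusion}. Consider Brownian motion on three unit segments glued at a common endpoint, with the Kirchhoff condition at this point and reflection at the three others. This is a reversible diffusion with discrete spectrum and a spectral gap. Let $x$ denote the distance to the common endpoint. The function equal to $\sin(\pi x/2)$ on the first segment, to $-\sin(\pi x/2)$ on the second and to $0$ on the third is a nonconstant eigenfunction. Its law has an atom of mass $1/3$.

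\end{document}
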